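\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mb{x}}\newcommand{\by}{\mb{y}}\newcommand{\bz}{\mb{z}}
\newcommand{\bu}{\mb{u}}\newcommand{\bv}{\mb{v}}\newcommand{\bw}{\mb{w}}
\newcommand{\bg}{\mb{g}}\newcommand{\bh}{\mb{h}}
\newcommand{\bB}{\mb{B}}\newcommand{\bD}{\mb{D}}\newcommand{\bE}{\mb{E}}
\newcommand{\bH}{\mb{H}}\newcommand{\bM}{\mb{M}}\newcommand{\bQ}{\mb{Q}}
\newcommand{\bV}{\mb{V}}\newcommand{\bW}{\mb{W}}

\title{Low-Rank INTHOP: A Globally Convergent Second-Order Method\\
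Below the Cost of Lazy Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The INTHOP method of Kumar et al.\ keeps one Hessian approximation while the
iterates stay in a region. Its gradients tend to zero if the iterates are
bounded, but the convergence theorem gives no rate. We develop a variant that
passes from one region to the next by a low-rank correction. It has the same
convergence property, and it reaches every gradient tolerance on every twice
continuously differentiable function that is bounded below. Suppose further
that the Hessian is Lipschitz with constant $L$ in the spectral norm and
$\sqrt{s}L$ in the Frobenius norm; in dimension $n$, the value $s=n$ is always
admissible. Then the method finds an $\epsilon$-stationary point with an
expected $\cO(n+(ns)^{1/6}\epsilon^{-3/2})$ gradients and Hessian--vector
products. The best bound for lazy Hessian methods is
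$\cO(n+n^{1/3}\epsilon^{-3/2})$, so ours is never worse and has a smaller
dimension factor whenever $s=o(n)$. For bounded $s$, the arithmetic cost per
unit of $\epsilon^{-3/2}$ falls from $n^{7/3}$ to $n^{13/6}$ with classical
matrix multiplication, and from $n^{2.124}$ to $n^2$ with fast multiplication.
In the last case the method takes $\cO(\epsilon^{-3/2})$ iterations, and after
the first factorization its linear algebra costs as much as a constant number
of matrix--vector products per iteration.
\end{abstract}

\section{Introduction}
The subject of this article is the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^n} f(\bx),
\end{equation}
in which $f$ has continuous second derivatives and need not be convex. A point
is $\epsilon$-stationary if its gradient has norm at most $\epsilon$. When we
discuss rates, we suppose that $\Delta=f(\bx_0)-\inf f$ is finite and that,
for all $\bx,\by$,
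\begin{equation}\label{eq:lip}
\|\nabla^2f(\bx)-\nabla^2f(\by)\|\le L\|\bx-\by\|,\qquad
\|\nabla^2f(\bx)-\nabla^2f(\by)\|_F\le\sqrt{s}\,L\|\bx-\by\|,
\end{equation}
where $L>0$ and $1\le s\le n$. The first inequality implies the second with
$s=n$. Thus \eqref{eq:lip} covers all functions with a Lipschitz Hessian, and
$s$ measures in how many directions the curvature can change at full speed at
once. We write
\[
T=\sqrt{L}\,\Delta\,\epsilon^{-3/2}.
\]

First-order methods have cheap iterations. If the gradient is also Lipschitz,
they need $\cO(\epsilon^{-7/4})$ of them \cite{LiLin}, and this is sharp in
high dimension \cite{Zhou}. Cubic regularization needs only $\cO(T)$
iterations \cite{NP}, which is optimal \cite{CDHS}, but it evaluates and
factorizes a Hessian in each.

Three approaches to reducing this expense are relevant here. The first is
INTHOP, due to Kumar et al.\ \cite{Kumar}. It shifts the Hessian so that it is
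positive definite throughout a box, and it reuses the inverse until an iterate
leaves the box. The main result \cite[Theorem~2]{Kumar} is that
$\|\nabla f(\bx_k)\|\to0$ if the iterates lie in a compact set. No Lipschitz
condition is needed. On the other hand, the theorem gives no count for the
three costs that the method is designed to control: gradient evaluations,
Hessian evaluations and $\cO(n^3)$ operations.

The second approach is that of lazy Hessian methods. Counting one Hessian as
$n$ Hessian--vector products, and one such product as one gradient, Doikov,
Chayti and Jaggi \cite{Doikov} obtained the cost $\cO(n+n^{1/2}T)$. Adil,
Bullins, Sidford and Zhang \cite{Adil} lowered the exponent to $1/3$, up to
logarithms. Chen, Liu, Luo and Zhang \cite{Chen} removed the logarithms and
obtained $\cO(n+n^{1/3}T)$. Wu et al.\ \cite{Wu} gave matching lower bounds for
the trade-off between gradient queries and full Hessian queries. These
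methods, like INTHOP, discard the old matrix and its factorization at every
renewal.

The third approach is quasi-Newton updating. Jiang, Mokhtari and Patitucci
\cite{JMP} track the Hessian in the Frobenius norm and need
$\cO(n^{1/4}\epsilon^{-13/8})$ gradients. Mokhtari and Patitucci \cite{MP}
reach the factor $n^{1/3}\epsilon^{-3/2}$ with gradients alone, and they
replace $n$ by a smaller parameter when the Hessian has a known pattern.

We show that most of the work of a renewal can be saved when $s\ll n$, with no
knowledge of a pattern and no bound on the size or rank of the Hessian. Our
method, INTHOP:LR, retains the conclusion of \cite[Theorem~2]{Kumar}, and it
reaches every tolerance without the compactness assumption
(Theorem~\ref{thm:global}). Under \eqref{eq:lip}, it uses the same order of
gradients as the method of \cite{Chen}, while the Hessian work and the
classical factorization work are both multiplied by $\sqrt{s/n}$
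(Theorem~\ref{thm:main}). Balancing the costs gives
\[
\cO\bigl(n+(ns)^{1/6}T\bigr)
\]
gradients and Hessian--vector products in expectation. With a matrix
multiplication exponent $\omega<5/2$, it gives
\[
\cO\bigl(n^\omega+n^2s^{(\omega-2)/3}\,T\bigr)
\]
arithmetic operations. At $s=n$ these are the bounds that follow from
\cite{Chen}. The results concern the new variant, and we make no such claim for
the original INTHOP iteration.

Several ingredients come from earlier work. Partial updating goes back to
Karmarkar \cite{Karmarkar}, and Cohen, Lee and Song \cite{CLS} combined it with
batching and fast matrix multiplication. The dyadic schedule is adapted from Lee
and Vempala \cite{LV}. Jiang et al.\ \cite{JKLPS} used low-rank corrections of
a matrix that moves slowly in the Frobenius norm for semidefinite programming.
We compute the corrections with the randomized range finder analyzed in
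\cite{HMT}. Restarted momentum with averaging is taken from \cite{LiLin}, its
undamped form and the trapezoidal estimate from Marumo and Takeda \cite{MT},
and its preconditioning by an old Hessian from \cite{Adil}. Turning a failed
convexity test into a descent step is the principle of \cite{Guilty}. What we
add is a momentum step that needs only one fixed shifted matrix and loses no
logarithm, together with a way to maintain that matrix from few
Hessian--vector products even when it is indefinite. A fixed shift matters
because the steps in \cite{Adil,Chen} use spectral decompositions, which an
update of the inverse does not provide.

Section~2 fixes the notation and the cost model. Section~3 constructs the
search direction, the Hessian update and the algorithm. Section~4 proves the
convergence and complexity theorems, Section~5 compares them with earlier
bounds, and Section~6 concludes. The two theorems of Section~3 are proved in
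Appendix~\ref{app}.

\section{Notations}
Vectors and matrices are set in bold, and $I$ is the identity. The symbol
$\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\preceq$ for the semidefinite order. We abbreviate
$\bH(\bx)=\nabla^2f(\bx)$, $f_k=f(\bx_k)$ and $\bg_k=\nabla f(\bx_k)$.
A \emph{signature pair} of a symmetric matrix $\bM$ is a pair $(\bW,\bD)$ such
that $\bW$ is invertible and $\bW^\top\bM\bW=\bD$ is diagonal with entries in
$\{1,0,-1\}$. If $\bD=I$, then $\bM$ is positive definite and
$\bM^{-1}=\bW\bW^\top$. Otherwise, a column $\bv$ of $\bW$ satisfies
$\bv^\top\bM\bv\le0$.

Arithmetic is exact. A square root, a comparison or a Gaussian sample counts
as one operation. We fix $\omega\in(2,3]$, $\omega\ne5/2$, such that two
matrices of order $p$ can be multiplied in $\cO(p^\omega)$ operations.
Classical multiplication has $\omega=3$, and $\omega=2.372$ is admissible
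\cite{Alman}. The constants in $\cO(\cdot)$ in our theorems depend only on the
multiplication algorithm. For $p\le n$ we use the following facts.
\begin{itemize}
\item[(F1)] A matrix product with dimensions $n,n,p$, in any order, costs
$\cO(n^2p^{\omega-2})$. This follows by splitting into blocks of order $p$.
\item[(F2)] For $\mb Z\in\R^{n\times p}$, recursive Householder factorization
finds, in $\cO(np^{\omega-1})$ operations, matrices
$\mb X,\mb Y\in\R^{n\times p}$ such that $\mb O=I-\mb X\mb Y^\top$ is
orthogonal and $\mb O^\top\mb Z$ vanishes below row $p$
\cite[Section~4.1]{DDH}.
\item[(F3)] A signature pair of a symmetric matrix of order $p$ costs
$\cO(p^\omega)$. Indeed, a symmetrically permuted triangular factorization with
diagonal blocks of order at most two has this cost \cite{DP}. It remains to
invert the unit triangular factor and normalize the blocks.
\end{itemize}

\section{Methodology}
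The method has a tolerance $\epsilon$, estimates $L>0$ and $s\in[1,n]$, and an
integer $K\ge1$ that trades gradients against Hessian work. These define a step
radius, a region radius and an interval half-width:
\begin{equation}\label{eq:par}
r=\sqrt{\frac{\epsilon}{68L}},\qquad \delta=K^2r,\qquad \gamma=8L\delta .
\end{equation}

\subsection{Search Direction Construction}
Let $\bB$ be a symmetric approximation of the Hessian near $\bx$, and put
$\bM=\bB+3\gamma I$. The INTHOP direction associated with this matrix is
$-\bM^{-1}\nabla f$. Algorithm~\ref{alg:step} accumulates such directions in a
velocity. A large velocity or a direction of negative curvature yields a
decrease of $f$. If neither appears, the algorithm returns a corrected average
of the points it has visited.

\begin{algorithm}[H]
\caption{Trial point from $\bx$, given $\bM$ and a signature pair $(\bW,\bD)$}
\label{alg:step}
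\begin{algorithmic}[1]
\If{$\bD\ne I$}
  \State Take a column $\bv$ of $\bW$ with $\bv^\top\bM\bv\le0$
  \State \Return the point among $\bx\pm r\bv/\|\bv\|$ with the least $f$
\EndIf
\State $\by_0=\bx$, $\bv_0=\mb 0$
\For{$i=0,\dots,2K-2$}
  \State $\bv_{i+1}=\bv_i-\bW\bW^\top\nabla f(\by_i)$
  \If{$\bv_{i+1}^\top\bM\bv_{i+1}<\gamma\|\bv_{i+1}\|^2$}
    \State \Return the point among $\bx\pm r\bv_{i+1}/\|\bv_{i+1}\|$ with the least $f$
  \EndIf
  \If{$\|\bv_{i+1}\|>r/K$}
    \State $\theta=\min\{1/2,\ r/\|\bv_{i+1}\|\}$
    \State \Return the point among $\by_0,\dots,\by_i,\ \by_i+\theta\bv_{i+1}$ with the least $f$
  \EndIf
  \State $\by_{i+1}=\by_i+\bv_{i+1}$
\EndFor
\State $\bar\by=K^{-2}\sum_{a,b=0}^{K-1}\by_{a+b}$, \quad
       $\bu=K^{-2}\sum_{a=0}^{K-1}(\bv_{a+K}-\bv_a)$
\State \Return $\bar\by+\bu$, and declare the call \emph{complete}
\end{algorithmic}
\end{algorithm}

A call uses $\cO(K)$ function values and gradients and $\cO(Kn^2)$ operations.
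The following result describes its output.

\begin{theorem}\label{thm:step}
The point $\bw$ returned by Algorithm~\ref{alg:step} satisfies
$\|\bw-\bx\|\le4r$. Suppose that
\begin{equation}\label{eq:local}
\|\bH(\by)-\bH(\bx)\|\le4Lr\quad\text{and}\quad\|\bH(\by)-\bB\|\le\gamma
\qquad\text{whenever }\|\by-\bx\|\le4r .
\end{equation}
If the call is not complete, then $f(\bw)\le f(\bx)-Lr^3$. If it is complete,
then
\begin{equation}\label{eq:sosp}
\|\nabla f(\bw)\|\le\epsilon,\qquad
\lambda_{\min}(\bH(\bw))\ge-4K^2\sqrt{L\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Interval Hessian}
INTHOP encloses the Hessian entry by entry over a box. The second condition in
\eqref{eq:local} asks for an enclosure over a ball in the semidefinite order,
\[
\bB-\gamma I\preceq\bH(\by)\preceq\bB+\gamma I .
\]
We obtain it from \eqref{eq:lip}, without interval arithmetic. An interval of
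this kind can be carried to a nearby region by changing $\bB$ only in those
directions in which the curvature has changed by an amount comparable to
$\gamma$.

\subsubsection{Illustrative example}
Let $\mb C$ be any symmetric matrix, let $\mb A\in\R^{N\times n}$ have rows
$\mb a_i^\top$, and consider
\begin{equation}\label{eq:ridge}
f(\bx)=\tfrac12\bx^\top\mb C\bx+\mb b^\top\bx+\sum_{i=1}^N\phi_i(\mb a_i^\top\bx),
\end{equation}
where each $\phi_i''$ is $\Lambda$-Lipschitz. Then
$\bH(\bx)-\bH(\by)=\mb A^\top\mb S\mb A$, with $\mb S$ diagonal and
$\|\mb S\|_F\le\Lambda\|\mb A(\bx-\by)\|$. Hence \eqref{eq:lip} holds with
\begin{equation}\label{eq:ridgeL}
L=\Lambda\|\mb A\|^3,\qquad s=1,
\end{equation}
although the Hessian may be dense, indefinite, of full rank and arbitrarily
large.

Take $\mb A=I$. A displacement of length $m\delta$ moves at most $m^2$
coordinates out of their intervals of half-width $\delta$. A correction of rank
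$m^2$ therefore restores the accuracy $L\delta$, and a full renewal is needed
only when $m$ is about $\sqrt n$. INTHOP renews the whole matrix as soon as one
coordinate leaves its interval. The next subsection obtains the corresponding
saving from \eqref{eq:lip} alone.

\subsection{Low-Rank Hessian Updates}
Let $\bz_0,\bz_1,\dots$ be the centers of the successive regions. Set
\[
J=\bigl\lceil\tfrac12\log_2(n/s)\bigr\rceil,\qquad
\mu_j=\min\{j+1,J-j\}^2,\qquad
p_j=\lceil6400\,s\,4^j\mu_j^2\rceil\qquad(0\le j<J).
\]
An index $t\ge0$ is \emph{full} if $2^J$ divides it. Any other index has a
\emph{level} $j<J$, the largest integer such that $2^j$ divides $t$, and a
\emph{parent} $t'=t-2^j$. The \emph{chain} of $t$ consists of $t$, its parent,
the parent of that index, and so on, stopping just before the first full index.
The chain of a full index is empty. Passing to the parent deletes the lowest
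nonzero binary digit. Thus the levels in a chain are distinct, and an index
$\tau$ of level $j$ lies in the chain of $t$ exactly when $\tau\le t<\tau+2^j$.

\begin{algorithm}[H]
\caption{Hessian approximation at the center $\bz_t$}\label{alg:hess}
\begin{algorithmic}[1]
\If{$t$ is full}
  \State $\bB_t=\bH(\bz_t)$
\Else
  \State Let $j$ be the level of $t$, and let $\bE=\bH(\bz_t)-\bH(\bz_{t'})$,
         accessed through products
  \If{$2p_j\ge n$}
    \State $\widetilde\bE=\bE$
  \Else
    \State Draw a fresh $\boldsymbol\Omega\in\R^{n\times2p_j}$ with independent
           standard Gaussian entries
    \State Find $\bQ$ with $2p_j$ orthonormal columns whose span contains the
           range of $\bE\boldsymbol\Omega$
    \State $\bV=\bE\bQ-\frac12\bQ(\bQ^\top\bE\bQ)$, \quad
           $\widetilde\bE=\bQ\bV^\top+\bV\bQ^\top$
  \EndIf
  \State $\bB_t=\bB_{t'}+\widetilde\bE$
\EndIf
\State Compute a signature pair of $\bM_t=\bB_t+3\gamma I$ as in
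       Appendix~\ref{app:hess}
\end{algorithmic}
\end{algorithm}

We call an index of level $j$ \emph{inaccurate} if
$\|\bE-\widetilde\bE\|>40\|\bE\|_F/\sqrt{p_j}$. The algorithm does not need to
recognize this event. The next theorem bounds the error and the cost of the
updates in terms of
\begin{equation}\label{eq:kappa}
\kappa=s^{\omega-2}+n^{\omega-5/2}s^{1/2}.
\end{equation}

\begin{theorem}\label{thm:hess}
Suppose that \eqref{eq:lip} holds and that consecutive centers are at most
$\delta$ apart. Each center may depend on all earlier random draws.
\begin{itemize}
\item[(a)] If the chain of $t$ contains no inaccurate index, then
$\|\bH(\by)-\bB_t\|\le\gamma$ whenever $\|\by-\bz_t\|\le5\delta$.
\item[(b)] Conditionally on the earlier draws, an index of level $j$ is
inaccurate with probability at most $6e^{-p_j}$.
\item[(c)] Processing the indices $0,\dots,t$ takes $\cO(n+\sqrt{ns}\,t)$
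Hessian--vector products and $\cO(n^\omega+n^2\kappa t)$ further operations. If
the Hessians at the centers are supplied as matrices, the latter bound also
covers the products.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hess}.
\end{proof}

\subsection{Algorithm Structure}
Algorithm~\ref{alg:main} combines the two procedures. As in \cite{Kumar}, the
counter $k$ indexes iterates and the counter $t$ indexes Hessian
approximations. To \emph{restart at} $\bx$ means to recompute \eqref{eq:par},
set $t=0$ and $\bz_0=\bx$, and call Algorithm~\ref{alg:hess}. A user who wants
one $\epsilon$-stationary point stops at the first report. We let the method
continue with smaller tolerances in order to study its limiting behavior.

\begin{algorithm}[H]
\caption{INTHOP:LR}\label{alg:main}
\textit{Init.} Choose $\bx_0$, $\epsilon>0$, $L>0$, $s\in[1,n]$ and an integer
$K\ge1$. Set $\beta=1$ and restart at $\bx_0$.
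\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
  \State $\bx\gets\bx_k$
  \If{$\|\bg_k\|>\epsilon$}
    \If{$f(\bx_k-\beta\bg_k)\le f_k-\frac\beta2\|\bg_k\|^2$}
      \State $\bx\gets\bx_k-\beta\bg_k$
    \Else
      \State $\beta\gets\beta/2$
    \EndIf
  \EndIf
  \While{$\|\bx-\bz_t\|>\delta$} \Comment{center move}
    \State $\bz_{t+1}=\bz_t+\delta(\bx-\bz_t)/\|\bx-\bz_t\|$;\ \ $t\gets t+1$;\ \
           call Algorithm~\ref{alg:hess}
  \EndWhile
  \State Obtain $\bw$ from Algorithm~\ref{alg:step} with $\bx$ and $\bM_t$,
         and set $\bx_{k+1}\gets\bx$
  \If{the call is complete and $\|\nabla f(\bw)\|\le\epsilon$}
    \State \textbf{Report} $\bw$;\ \ $\epsilon\gets\epsilon/2$;\ \ restart at $\bx$
  \ElsIf{$f(\bw)\le f(\bx)-Lr^3$} \Comment{success}
    \State $\bx_{k+1}\gets\bw$
  \ElsIf{$t$ is full} \Comment{doubling}
    \State $L\gets2L$;\ \ restart at $\bx$
  \Else \Comment{repair}
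    \State $\bz_{t+1}=\bz_t$;\ \ $t\gets t+1$;\ \ call Algorithm~\ref{alg:hess}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each iteration ends in a report, a success, a doubling or a repair. By
Theorem~\ref{thm:step}, only the first two can occur when \eqref{eq:local}
holds with $\bB=\bB_t$. A repair advances the counter, so that an inaccurate
correction is eventually replaced. The gradient trial at the start of an
iteration is used only to make the whole sequence of gradients converge.

\section{Global Convergence}
We first prove convergence for arbitrary parameters and without a Lipschitz
condition. We then bound the cost when $L$ and $s$ satisfy \eqref{eq:lip}. The
following assumption is made throughout the section.

\begin{assumption}\label{ass}
The function $f$ is twice continuously differentiable, and
$\inf_kf_k>-\infty$.
\end{assumption}

The second requirement holds if $f$ is bounded below. It also holds if the
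iterates lie in a compact set, which is the hypothesis of \cite{Kumar}. We
begin by relating the distance traveled to the decrease of $f$.

\begin{lemma}\label{lem:length}
The sequence $f_k$ is nonincreasing. Consider consecutive iterations with the
same $\epsilon$, during which $f$ decreases by at most $d$. The current point
travels a total distance of at most $272d/\epsilon$. If these iterations begin
at a restart and contain no further restart, they make at most
$272d/(\epsilon\delta)$ center moves.
\end{lemma}
\begin{proof}
An accepted gradient trial has length $\ell=\beta\|\bg_k\|$ and decreases $f$
by at least $\epsilon\ell/2$. A success has length $\ell\le4r$ and decreases
$f$ by at least $Lr^3=\epsilon r/68\ge\epsilon\ell/272$. The current point
moves in no other way, which proves the first two claims. Its distance from the
center is zero at a restart, grows by at most $\ell$ in a step of length
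$\ell$, and falls by exactly $\delta$ in a center move. This gives the last
claim.
\end{proof}

This bound takes the place of the compactness assumption in the proof that
every tolerance is reached.

\begin{theorem}\label{thm:global}
For every choice of the initial parameters and every outcome of the random
draws, Algorithm~\ref{alg:main} reports infinitely many points, and their
gradients tend to zero. If the iterates are bounded, then also
\[
\lim_{k\to\infty}\|\bg_k\|=0 .
\]
\end{theorem}
\begin{proof}
Assume that there are finitely many reports. Then $\epsilon$ is eventually
constant, and by Lemma~\ref{lem:length} all the points $\bx$ lie in a bounded
set.

If $L$ were doubled only finitely often, then $r$ and $\delta$ would eventually
be constant. Assumption~\ref{ass} would allow only finitely many successes, and
Lemma~\ref{lem:length} only finitely many center moves. Every later iteration
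would be a repair and would increase $t$ by exactly one. The counter would then
reach a full index, where a repair is impossible. Hence $L\to\infty$, and
\eqref{eq:par} gives $\delta\to0$ and $Lr\to\infty$.

Let $\mathcal A$ bound $\|\bH\|$ within distance one of the points $\bx$.
Consider a doubling so late that $4\delta\le1$ and $Lr\ge2\mathcal A$. At this
iteration $\bB_t=\bH(\bz_t)$ and $\|\bx-\bz_t\|\le\delta$, so both norms in
\eqref{eq:local} are at most $2\mathcal A\le Lr$. Thus \eqref{eq:local} holds,
and Theorem~\ref{thm:step} excludes the doubling. This contradiction shows that
there are infinitely many reports. Consequently, the tolerance $\epsilon_k$
used in iteration $k$ tends to zero.

Now let the iterates be bounded. Since $\beta\le1$, the segments from $\bx_k$
to $\bx_k-\beta\bg_k$ lie in a fixed ball, on which $\|\bH\|\le\mathcal A'$ for
some $\mathcal A'>0$. A gradient trial is accepted whenever
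$\beta\le1/\mathcal A'$, so only finitely many trials are rejected. If
$\beta_*>0$ is the final value of $\beta$, then for all large $k$
\[
\|\bg_k\|\le\max\Bigl\{\epsilon_k,\ \sqrt{2(f_k-f_{k+1})/\beta_*}\Bigr\}.
\]
Both terms on the right tend to zero.
\end{proof}

For the rest of the section, $f$ is bounded below and the initial values of $L$
and $s$ satisfy \eqref{eq:lip}. We follow the run up to its first report, and
denote by $t_*$ the value of $t$ at that moment. Put
\[
R=\frac{272\Delta}{\epsilon\delta}=\frac{272\sqrt{68}\;T}{K^2}.
\]
The next lemma shows that repairs at most double the bound on the number of
Hessian updates.

\begin{lemma}\label{lem:updates}
No doubling occurs before the first report, and $\mathbb E\,t_*\le2R$.
Moreover, with probability at least $1-Te^{-6000s}$, we have $t_*\le R$ and no
index up to $t_*$ is inaccurate.
\end{lemma}
\begin{proof}
When Algorithm~\ref{alg:step} is called, the ball of radius $4r$ around $\bx$
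lies within distance $\delta+4r\le5\delta$ of $\bz_t$. By \eqref{eq:lip} and
Theorem~\ref{thm:hess}(a), condition \eqref{eq:local} holds unless the chain of
$t$ contains an inaccurate index. A full index has an empty chain, so there is
no doubling. A repair at index $t$ requires an inaccurate index in the chain of
$t$, and at most one repair occurs at each index.

For an index $\tau$ of level $j$, set $X_\tau=2^j$ if $\tau\le t_*$ and $\tau$
is inaccurate. Set $X_\tau=0$ in all other cases, including that of a full
index. An index of level $j$ belongs to $2^j$ chains, and
Lemma~\ref{lem:length} allows at most $R$ center moves. Counting the increments
of $t$ therefore gives, for every integer $m\ge1$,
\[
\min\{t_*,m\}\le R+\sum_{\tau=1}^mX_\tau .
\]
The event $\{t_*\ge\tau\}$ is determined before the draw at index $\tau$. Since
$2^j\cdot6e^{-p_j}\le1/2$, Theorem~\ref{thm:hess}(b) yields
$\mathbb EX_\tau\le\frac12\mathbb P(t_*\ge\tau)$. It follows that
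\[
\mathbb E\min\{t_*,m\}\le R+\tfrac12\,\mathbb E\min\{t_*,m\}.
\]
Rearranging and letting $m\to\infty$ proves $\mathbb E\,t_*\le2R$.

Finally, the probability that the run meets an inaccurate index $\tau\le R$ is
at most $6Re^{-6400s}\le Te^{-6000s}$. The first repair, if there is one, takes
place at an index $t\le R$, because all earlier increments are center moves.
Outside the event just bounded there is thus no repair, and $t_*\le R$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ be bounded below and satisfy \eqref{eq:lip}. Run
Algorithm~\ref{alg:main} with these $L$ and $s$, any $\epsilon>0$ and any
integer $K\ge1$. The first reported point is always $\epsilon$-stationary, and
the expected cost of finding it is
\begin{align*}
&\cO\bigl(K(1+T)\bigr)&&\text{function values and gradients},\\
&\cO\bigl(n+\sqrt{ns}\;T/K^2\bigr)&&\text{Hessian--vector products},\\
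&\cO\bigl(n^\omega+n^2K(1+T)+n^2\kappa T/K^2\bigr)&&\text{further operations},
\end{align*}
with $\kappa$ as in \eqref{eq:kappa}. The Hessian--vector products may be
replaced by an expected $\cO(1+T/K^2)$ Hessian evaluations, with the same bound
on the operations. With probability at least $1-Te^{-6000s}$, all these bounds
hold for the run itself and the reported point satisfies both inequalities in
\eqref{eq:sosp}.
\end{theorem}
\begin{proof}
A report occurs by Theorem~\ref{thm:global}, and the algorithm checks its
gradient. Before it there are at most $\Delta/(Lr^3)=68^{3/2}T$ successes, at
most $t_*$ repairs, and no doublings. Apart from the center moves and
Algorithm~\ref{alg:hess}, an iteration uses $\cO(K)$ function values and
gradients and $\cO(Kn^2)$ operations. By Theorem~\ref{thm:hess}(c), the
remaining work consists of $\cO(n+\sqrt{ns}\,t_*)$ products, taken at no more
than $t_*+1$ centers, and $\cO(n^\omega+n^2\kappa t_*)$ operations. All these
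bounds are affine in $t_*$, so Lemma~\ref{lem:updates} gives the claims on the
cost. On the event described in that lemma, \eqref{eq:local} holds at the last
call of Algorithm~\ref{alg:step}, and Theorem~\ref{thm:step} gives
\eqref{eq:sosp}.
\end{proof}

\begin{remark}
Condition \eqref{eq:lip} remains true when $s$ is increased. To make the
exceptional probability at most $\eta\in(0,1)$, it suffices to replace $s$ by
$\min\{n,\max\{s,\log((1+T)/\eta)\}\}$. When $s=n$, every index is full and the
method is deterministic.
\end{remark}

It remains to choose $K$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, the following bounds hold in
expectation.
\begin{itemize}
\item[(a)] With $K=\lceil(ns)^{1/6}\rceil$, the method uses
$\cO(n+(ns)^{1/6}T)$ function values, gradients and Hessian--vector products,
and $\cO(n^3+n^2(ns)^{1/6}T)$ classical arithmetic operations.
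\item[(b)] With $\omega<5/2$ and $K=\lceil s^{(\omega-2)/3}\rceil$, it uses
$\cO(n^\omega+n^2s^{(\omega-2)/3}T)$ operations. This bounds the total running
time if $f$, $\nabla f$ and $\nabla^2f$ can be evaluated in $\cO(n^2)$
operations.
\item[(c)] Let $f$ have the form \eqref{eq:ridge} with $N\ge n$, where each
$\phi_i$ and its first two derivatives cost $\cO(1)$. With $\omega<5/2$, $K=1$
and the parameters \eqref{eq:ridgeL}, the total running time is
$\cO(Nn^{\omega-1}+NnT)$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $s\le n$, we have $\kappa\le2\sqrt{ns}$ for $\omega=3$ and
$\kappa\le2s^{\omega-2}$ for $\omega<5/2$. Substitution in
Theorem~\ref{thm:main} proves (a) and (b). In (c), a function value or a
gradient costs $\cO(Nn)$. The Hessian is
$\mb C+\mb A^\top\operatorname{diag}(\phi_i''(\mb a_i^\top\bx))\mb A$, so by
(F1) its product with a block of $p\le n$ vectors costs
$\cO(Nnp^{\omega-2})$. This is $\cO(N/n)$ times the cost charged for the same
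product with an explicit matrix. Multiplying the bound in (b) for $s=1$ by
$N/n$ proves (c).
\end{proof}

\section{Comparison with Competing Algorithms}
Table~\ref{tab} lists the coefficient of $T$ in each cost. The start-up terms
$n$, $n^3$ and $n^\omega$ are omitted. With one Hessian every $m$ iterations,
the method of \cite{Doikov} takes $\cO(m+m^{1/2}T)$ iterations and that of
\cite[Theorem~4.1]{Chen} takes $\cO(m+m^{1/3}T)$. We charge these methods $n^2$
per iteration and $n^\omega$ per matrix decomposition, ignore any logarithms in
their subproblem solvers, and choose the best $m$ for each column.

\begin{table}[H]
\centering
\begin{tabular}{lccc}
\toprule
 & Gradients and & Operations, & Operations,\\
Method & Hessian--vector products & $\omega=3$ & $\omega=2.372$\\
\midrule
INTHOP \cite{Kumar} & no rate stated & no rate stated & no rate stated\\
Cubic regularization \cite{NP} & $n$ & $n^3$ & $n^{2.372}$\\
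Lazy cubic Newton \cite{Doikov} & $n^{1/2}$ & $n^{5/2}$ & $n^{2.186}$\\
Chen et al.\ \cite{Chen} & $n^{1/3}$ & $n^{7/3}$ & $n^{2.124}$\\
\midrule
INTHOP:LR, $1\le s\le n$ & $(ns)^{1/6}$ & $n^2(ns)^{1/6}$ & $n^2s^{0.124}$\\
INTHOP:LR, $s=\cO(1)$ & $n^{1/6}$ & $n^{13/6}$ & $n^2$\\
\bottomrule
\end{tabular}
\caption{Cost of an $\epsilon$-stationary point per unit of
$T=\sqrt L\,\Delta\,\epsilon^{-3/2}$. The last two rows are expectations.}
\label{tab}
\end{table}

Three observations follow. First, every row uses the same spectral constant
$L$, and every column improves when $s=o(n)$. The value of $K$ that is best for
one column need not be best for another.

Second, there is no conflict with the lower bounds of \cite{Wu}. For $m=K^3$,
the method of \cite{Chen} uses about $KT$ gradients and $T/K^2$ Hessians.
INTHOP:LR consults the Hessian at the same order of points. It saves by reading
an average of $\cO(\sqrt{ns})$ products per point, in place of $n$, and this is
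possible because of the Frobenius condition in \eqref{eq:lip}.

Third, bounded $s$ does not remove the need for order $T$ evaluations. The
function behind the lower bound for deterministic methods in high dimension
\cite{CDHS} is a sum of terms in two consecutive coordinates, each with bounded
third derivatives. Its Hessian is therefore Lipschitz in the Frobenius norm
with a constant independent of the dimension. Corollary~\ref{cor}(c) attains
this order of evaluations, and after the start-up it takes only a constant
multiple of the time needed to compute that many gradients with a dense
$\mb A$.

\section{Conclusion}
We have strengthened the convergence theorem of \cite{Kumar} for a variant of
INTHOP that corrects its Hessian approximation at low rank. The variant reaches
every tolerance without compactness or Lipschitz continuity. For a Lipschitz
Hessian, it matches the best lazy Hessian bounds in general and improves them
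when the Frobenius Lipschitz constant is $o(\sqrt n)$ times the spectral one.
When the two constants are comparable, fast matrix multiplication reduces the
amortized linear algebra to $\cO(n^2)$ in each of $\cO(1+T)$ iterations.

The results have several limitations. The rates require valid values of $L$
and $s$, although convergence does not. The analysis assumes exact arithmetic,
its constants are large, and we report no experiments. The known multiplication
algorithms with $\omega<5/2$ are not practical; Corollary~\ref{cor}(a) does not
depend on them. We have not proved that the factor $(ns)^{1/6}$ is optimal.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}
Every velocity used to form a point $\by_l$ has norm at most $r/K$. Hence
$\|\by_l-\bx\|\le2r$, and in a complete call $\|\bu\|\le2r/K^2$. All points
considered by the algorithm therefore lie in the ball of radius $4r$ around
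$\bx$. Assume \eqref{eq:local} from now on. In this ball,
\begin{equation}\label{eq:order}
\bM-4\gamma I\preceq\bH(\by)\preceq\bM-2\gamma I .
\end{equation}
If the loop is entered, then $\bW\bW^\top=\bM^{-1}$, and the gradients
$\bh_l=\nabla f(\by_l)$ satisfy
\begin{equation}\label{eq:rec}
\bh_l=-\bM(\bv_{l+1}-\bv_l).
\end{equation}

\medskip\noindent\textbf{Exit by a curvature test.}
In either curvature exit we have a unit vector $\bv$ with
$\bv^\top\bM\bv<\gamma$. By \eqref{eq:order}, $\bv^\top\bH(\by)\bv\le-\gamma$
throughout the ball. Choose its sign so that $\nabla f(\bx)^\top\bv\le0$.
Taylor's formula gives
\[
f(\bx+r\bv)\le f(\bx)-\gamma r^2/2\le f(\bx)-Lr^3 .
\]

\medskip\noindent\textbf{Exit by a large velocity.}
Suppose this exit occurs at step $i$. Put $c_l=\bv_l^\top\bM\bv_{l+1}$, so that
$c_0=0$. For $1\le l\le i$, integration by parts gives
\[
f(\by_l)-f(\by_{l-1})=\tfrac12(\bh_l+\bh_{l-1})^\top\bv_l+e_l,\qquad
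e_l=\int_0^1\bigl(\tfrac12-\xi\bigr)\,
\bv_l^\top\bH(\by_{l-1}+\xi\bv_l)\bv_l\,d\xi .
\]
Subtracting $\bH(\bx)$ from the Hessian does not change the integral. Thus
\eqref{eq:local} gives $|e_l|\le Lr\|\bv_l\|^2\le Lr^3/K^2$. By \eqref{eq:rec},
$\frac12(\bh_l+\bh_{l-1})^\top\bv_l=-\frac12(c_l-c_{l-1})$. Summing fewer than
$2K$ such terms, we obtain
\begin{equation}\label{eq:energy}
f(\by_l)\le f(\bx)-\tfrac12c_l+2Lr^3\qquad(0\le l\le i).
\end{equation}

Let $q=\bv_{i+1}^\top\bM\bv_{i+1}$. Since the curvature exit was not taken,
$q\ge\gamma\|\bv_{i+1}\|^2>8Lr^3$. Also $\bh_i^\top\bv_{i+1}=c_i-q$. Define the
convex quadratic
\[
\psi(\xi)=f(\by_i)+\xi(c_i-q)+\tfrac12\xi^2q .
\]
By \eqref{eq:order}, $f(\by_i+\theta\bv_{i+1})\le\psi(\theta)$, and by
\eqref{eq:energy},
\begin{equation}\label{eq:half}
\psi(\tfrac12)\le f(\bx)+2Lr^3-\tfrac38q .
\end{equation}
If $\theta=1/2$, the right side is at most $f(\bx)-Lr^3$, as required.

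Suppose that $\theta<1/2$, so that $\|\bv_{i+1}\|>2r$. We may assume
$f(\by_l)>f(\bx)-Lr^3$ for all $l\le i$, since these points are among the
candidates. We claim that $f(\by_i)\le f(\bx)+5Lr^3$. This is clear for $i=0$.
For $i\ge1$, relations \eqref{eq:rec} and \eqref{eq:order} give
\[
c_i+c_{i-1}=2\bv_i^\top\bM\bv_i-\bv_i^\top(\bh_i-\bh_{i-1})
\ge\bv_i^\top\bM\bv_i\ge0 .
\]
Adding \eqref{eq:energy} for $l=i$ and $l=i-1$ yields
$f(\by_i)+f(\by_{i-1})\le2f(\bx)+4Lr^3$, which proves the claim. Moreover,
\[
\theta q\ge\gamma r\|\bv_{i+1}\|>2\gamma r^2\ge16Lr^3 .
\]
Convexity and \eqref{eq:half} now imply
\[
\psi(\theta)\le(1-2\theta)\psi(0)+2\theta\,\psi(\tfrac12)
\le f(\bx)+5Lr^3-\tfrac34\theta q\le f(\bx)-Lr^3 .
\]

\medskip\noindent\textbf{Complete call.}
Summing \eqref{eq:rec} first over $b$ gives
\[
\bar\bh:=K^{-2}\sum_{a,b=0}^{K-1}\bh_{a+b}=-\bM\bu .
\]
All the points $\by_{a+b}$ lie within distance $r$ of $\by_{K-1}$. Their mean
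squared distance from their average $\bar\by$ is therefore at most $r^2$, and
their mean distance from it is at most $r$. The map
$\by\mapsto\nabla f(\by)-\bH(\bx)\by$ is $4Lr$-Lipschitz in the ball, so
$\|\nabla f(\bar\by)-\bar\bh\|\le4Lr^2$. Let $\bar\bH$ be the average of the
Hessian on the segment from $\bar\by$ to $\bw=\bar\by+\bu$. Then
\[
\nabla f(\bw)=\bigl(\nabla f(\bar\by)-\bar\bh\bigr)+(\bar\bH-\bM)\bu ,
\]
and \eqref{eq:order} gives
\[
\|\nabla f(\bw)\|\le4Lr^2+4\gamma\cdot\frac{2r}{K^2}=68Lr^2=\epsilon .
\]
Finally, $\bM$ is positive definite in a complete call. Hence
\[
\lambda_{\min}(\bH(\bw))\ge-4\gamma=-32K^2\sqrt{L\epsilon/68}
\ge-4K^2\sqrt{L\epsilon}.
\]
This proves \eqref{eq:sosp}. \qed

\subsection{Proof of Theorem~\ref{thm:hess}}\label{app:hess}
\noindent\textbf{Proof of the error bound.}
At an index of level $j$, the center is within distance $2^j\delta$ of the
center of its parent, so $\|\bE\|_F\le\sqrt s\,L\,2^j\delta$. Unless the index
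is inaccurate,
\[
\|\bE-\widetilde\bE\|\le\frac{40\sqrt s\,L\,2^j\delta}{\sqrt{p_j}}
\le\frac{L\delta}{2\mu_j}.
\]
The matrix $\bH(\bz_t)-\bB_t$ is the sum of the errors $\bE-\widetilde\bE$ over
the chain of $t$. The levels in the chain are distinct, and
$\sum_j1/\mu_j\le\pi^2/3<4$. Thus $\|\bH(\bz_t)-\bB_t\|\le2L\delta$. For
$\|\by-\bz_t\|\le5\delta$ we get $\|\bH(\by)-\bB_t\|\le7L\delta\le\gamma$,
which is (a).

\medskip\noindent\textbf{Proof of the probability bound.}
We use \cite[Corollary~10.9]{HMT}, with the target rank and the oversampling
both equal to $p$ and with the constants rounded upward. It states the
following. Let $\bE\in\R^{n\times n}$ be fixed, let $4\le p\le n/2$, let
$\boldsymbol\Omega\in\R^{n\times2p}$ be standard Gaussian, and let $\mb P$ be
the orthogonal projector onto the range of $\bE\boldsymbol\Omega$. Then, with
probability at least $1-6e^{-p}$,
\[
\|(I-\mb P)\bE\|\le26\,\sigma_{p+1}(\bE)+12\|\bE\|_F/\sqrt p ,
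\]
where $\sigma_{p+1}$ is the $(p+1)$st largest singular value. Since
$\sigma_{p+1}(\bE)\le\|\bE\|_F/\sqrt p$, the right side is at most
$40\|\bE\|_F/\sqrt p$.

In Algorithm~\ref{alg:hess} there is no error if $2p_j\ge n$. Otherwise $\bE$
is determined before $\boldsymbol\Omega$ is drawn, and
\[
\bE-\widetilde\bE=(I-\bQ\bQ^\top)\bE(I-\bQ\bQ^\top).
\]
The range of $\bQ$ contains that of $\mb P$, so the norm of this matrix is at
most $\|(I-\mb P)\bE\|$. This proves (b).

\medskip\noindent\textbf{Updating the signature pair.}
Let $(\bW,\bD)$ be a signature pair of $\bM$, and let
$\bM'=\bM+\bQ\bV^\top+\bV\bQ^\top$ with $\bQ,\bV\in\R^{n\times p}$ and $p\le n$.
We show that a signature pair of $\bM'$ costs $\cO(n^2p^{\omega-2})$
operations. If $6p\ge n$, this follows from (F1) and (F3).

Otherwise form $\mb Z=\bW^\top[\bQ\ \ \bV]\in\R^{n\times2p}$. Divide its rows
into three groups, according to whether the corresponding entry of $\bD$ is
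$1$, $0$ or $-1$. Apply (F2) to each group with more than $2p$ rows, and use
the identity on the other groups. This gives an orthogonal matrix $\mb O$ that
is block diagonal with respect to the groups, so $\mb O^\top\bD\mb O=\bD$. The
matrix $[\widehat\bQ\ \ \widehat\bV]=\mb O^\top\mb Z$ vanishes outside a set
$\mathcal I$ of at most $6p$ rows. Consequently,
\[
(\bW\mb O)^\top\bM'(\bW\mb O)
=\bD+\widehat\bQ\widehat\bV^\top+\widehat\bV\widehat\bQ^\top
\]
agrees with $\bD$ outside its $\mathcal I\times\mathcal I$ block. Compute a
signature pair of that block by (F3), and apply its transformation to the
columns of $\bW\mb O$ indexed by $\mathcal I$. The result is a signature pair
of $\bM'$. The matrix $\mb O-I$ is available as a product of two factors with
at most $6p$ columns, so (F1)--(F3) give the stated cost. Neither $\bM$ nor
$\bM'$ has to be invertible.

\medskip\noindent\textbf{Proof of the cost bound.}
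A full index needs $n$ Hessian--vector products and, by (F3),
$\cO(n^\omega)$ operations. An index of level $j$ needs at most $8p_j$ products
and $\cO(n^2p_j^{\omega-2})$ operations. When $2p_j<n$, the products are those
that form $\bE\boldsymbol\Omega$ and $\bE\bQ$, and the operation count follows
from (F1), (F2) and the update just described. When $2p_j\ge n$, we form $\bE$
with $2n$ products and use (F3). If the Hessians are given as matrices, (F1)
shows that the products fit within the same operation counts.

Among $1,\dots,t$ there are at most $t2^{-j}$ indices of level $j$ and at most
$t2^{-J}$ full indices. Also $\sqrt{n/s}\le2^J<2\sqrt{n/s}$. After index $0$,
the average number of products per index is thus at most
\[
n2^{-J}+8\sum_{j<J}2^{-j}p_j
=\cO\Bigl(\sqrt{ns}+s\sum_{j<J}2^j(J-j)^4\Bigr)=\cO(\sqrt{ns}).
\]
The average number of operations per index is at most a constant times
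\[
n^\omega2^{-J}+n^2s^{\omega-2}\sum_{j<J}2^{(2\omega-5)j}
\min\{j+1,J-j\}^{4(\omega-2)} .
\]
The first term is at most $n^2\cdot n^{\omega-5/2}s^{1/2}$. If $\omega<5/2$,
bound the minimum by $j+1$; the sum is then $\cO(1)$. If $\omega>5/2$, bound it
by $J-j$; the sum is then $\cO(2^{(2\omega-5)J})=\cO((n/s)^{\omega-5/2})$. In
both cases the average is $\cO(n^2\kappa)$. Adding the cost of index $0$ proves
(c). \qed

\end{document}
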